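# Optimal Rates of Bounded-Delay Methods for Almost Linear Equations in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the equation $Ax=F(x)$, where $A$ is known, $\|A^{-1}\|_\infty\le q$ with $\frac12\le q<1$, and $F$ is block-diagonal, nonexpansive in the maximum norm, and accessible only through its values. The blocks have size at most $b$. Each is evaluated once per time step, results reach the other processors with delay $d$, and all other computation is free. For every fixed $b\ge3$, the best asymptotic rate of convergence of any deterministic or randomized method, in the worst case over all dimensions, is shown to be of order

$$\frac1{d+1}\ln\Bigl(1+(q^{-1}-1)(d+1)^{1/(b-1)}\Bigr).$$

Thus the contraction iteration is optimal up to a constant factor when there is no delay, but its dependence on the delay is not optimal. For $b=2$ the formula holds within a factor $O(\ln^2\frac1{1-q})$. For $b=1$ the rate does not deteriorate as $q\to1$, although in a suitable block norm even a diagonal nonlinearity obeys the lower bound for $b=2$.

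## 1. INTRODUCTION

Since the work of Chazan and Miranker (1969), much of the theory of asynchronous iterations has rested on contraction properties. If the iteration operator contracts a maximum norm by a factor $q$ and no delay exceeds $d$, the error bound falls by $q$ every $d+1$ steps (El Tarazi, 1982; Bertsekas and Tsitsiklis, 1989; Feyzmahdavian and Johansson, 2021). Bhaya, Kaszkurewicz, and Mota (1991) gave a contraction condition for the almost linear equation $Ax=F(x)$, with $F$ block-diagonal and Lipschitz-continuous, and proved exponential convergence under bounded delays.

The resulting asymptotic rate, $\ln(1/q)/(d+1)$, is that of an arbitrary contraction. One might expect to do much better, because all the coupling lies in a known matrix and each unknown function has only a few variables. We determine how much better, counting evaluations of $F$ and communication delays, for the maximum norm, $q\ge\frac12$, and unrestricted dimension.

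The dependence on $q$ cannot be improved by more than a constant factor once $F$ has blocks of size three. The dependence on $d$ can: for fixed block size $b\ge3$ and $q$ close to one, delay slows an optimal method by a factor of order $(d+1)^{(b-2)/(b-1)}$, rather than $d+1$.

The closest earlier results are of three kinds.

(a) For unstructured Euclidean contractions of high dimension, the geometric rate of simple iteration is optimal (Sikorski, 2001; Park and Ryu, 2022). Jang and Ryu (2026) treat methods that also use derivatives. These bounds place no restriction on the number of variables in an unknown function.

(b) For maximum-norm contractions, Chen, Li, and Yannakakis (2024) need a number of evaluations that is polynomial in the dimension and logarithmic in the other parameters. Dimension-dependent lower bounds for unstructured maps appear in arXiv:2612.31196, which also uses clipping to hide information.

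(c) In convex optimization, small blocks remove the dependence on conditioning. Hochbaum and Shanthikumar (1990) showed this for separable objectives, and Dong et al. (2022) for sums of functions of few variables.

Our upper bound for $b=1$ is an analogue of the proximity argument of Hochbaum and Shanthikumar. Our lower bound shows that the phenomenon in (c) fails for maximum-norm contractions when $b\ge2$. We know of no earlier proof that the contraction iteration remains optimal with blocks of bounded size.

The construction borrows three ideas: pointer chasing (Nisan and Wigderson, 1993), the gradual disclosure of information in lower bounds for parallel queries (Nemirovski, 1994), and paths that are unpredictable on every time scale (Benjamini, Pemantle, and Peres, 1998).

Section 2 contains the lower and upper bounds. Section 3 gives a hard example with a diagonal nonlinearity, and Section 4 discusses what remains open. Two auxiliary lemmas are proved in the appendices.

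## 2. OPTIMAL RATES FOR ALMOST LINEAR EQUATIONS

We study

$$Ax=F(x),\qquad x=(x_1,\dots,x_m)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}=\mathbb R^n. \tag{1}$$

The factors are called *cells*, to distinguish them from the blocks of a splitting of $A$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The letter $C$ denotes positive constants that depend only on $b$.

**Assumption 1 (Small nonlinear blocks).** $F(x)=(F_1(x_1),\dots,F_m(x_m))$, where $n_i\le b$ and $\|F_i(u)-F_i(u')\|\le\|u-u'\|$ for all $u,u'\in\mathbb R^{n_i}$.

**Assumption 2 (Contraction).** $A$ is nonsingular and $\|A^{-1}\|\le q$, where $\frac12\le q<1$.

**Assumption 3 (Initial error).** The unique solution $x^*$ of (1) satisfies $\|x^*\|\le1$.

**Comment 1.** Bhaya, Kaszkurewicz, and Mota take a splitting $A=M-N$ with $M$ block-diagonal and require $\rho(H)<1$, where

$$h_{ij}=\|M_i^{-1}N_{ij}\|+\delta_{ij}\|M_i^{-1}\|\,l_i$$

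and $l_i>0$ is a Lipschitz constant of $F$ on block $i$. A block may contain many cells, as in their load-flow example. For $M=A$, $N=0$, and Lipschitz constant one, the inequality $\rho(H)\le q$ is Assumption 2.

Conversely, suppose that $\rho(H)<q$ for some splitting. Rescaling the unknowns and the equations block by block, we may assume that $\|H\|\le q$ and $l_i=1$. Let $Ax=y$ with $\|y\|=1$, let $x$ attain its norm in block $i$, and put $\beta=\sum_j\|M_i^{-1}N_{ij}\|$. Then $\|x\|\le\beta\|x\|+q-\beta$, so $\|x\|\le q$. Hence Assumption 2 covers every splitting that passes their test in the maximum norm.

**Assumption 4 (Methods with delay $d$).** Each cell has a processor, which knows $A$, the cells, $q$, and $d$. At each time $k=0,1,\dots$, processor $i$ chooses a point $x_i(k)$, evaluates $F_i$ there, and reports an estimate $\hat x_i(k)$. The point and the estimate are arbitrary functions of a shared random seed, of its own evaluations at times $\le k-1$, and of the other processors' evaluations at times $\le k-1-d$.

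**Comment 2.** For $d=0$ this allows every algorithm that evaluates $F$ once per step. For general $d$ it includes the stationary, time-varying, and relaxed iterations of Bhaya, Kaszkurewicz, and Mota with all delays equal to $d$. For instance, $x(k)=A^{-1}F(x(k-1-d))$, started from zero, gives

$$\|x(k)-x^*\|\le q^{\lfloor k/(d+1)\rfloor}. \tag{2}$$

For $b\ge2$ put

$$D=b-1,\qquad p=d+1,\qquad v=p^{1/D},\qquad \gamma=q^{-1}-1,\qquad \Gamma=1+\gamma v, \tag{3}$$

and let $L=1$ if $b\ge3$, and $L=1+\lceil\log_2(1/\gamma)\rceil$ if $b=2$. We also write $g=\ln\Gamma/\ln(1+\gamma)$, so that $q^g=\Gamma^{-1}$. Then

$$1\le\log_2(1+v)\le g\le v. \tag{4}$$

The last inequality is Bernoulli's. The middle one holds because the convex function $\gamma\mapsto(1+\gamma)^{\log_2(1+v)}$ lies below its chord $1+\gamma v$ on $[0,1]$.

The lower bound is obtained in three steps. We define a sign that takes many rounds to extract from random tables, encode the tables in an equation (1), and turn any method into a reader of the tables.

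### Step 1. A sign that is hard to determine

A *chain system* with $T$ levels consists of a finite set of *chains* $\lambda$, with lengths $|\lambda|\in\{1,\dots,T\}$, and of pairwise disjoint sets of chains $K_1,\dots,K_T$. Every chain in $K_t$ has length less than $t$. One distinguished chain $\lambda_*$ has length $T$.

For each $\lambda$ and each $t\le|\lambda|$ there is a *table*

$$\phi_{\lambda,t}:\{\pm1\}^{K_t}\to\{\pm1\}.$$

All entries of all tables are independent uniform signs. By induction on length, define

$$\xi_{\lambda,t}=\phi_{\lambda,t}(\zeta|_{K_t}),\qquad \zeta_\lambda=\prod_{t\le|\lambda|}\xi_{\lambda,t}. \tag{5}$$

Thus the signs of the chains in $K_t$ form the address of the relevant entry at level $t$.

A *reader* works in rounds. In each round it reads at most $p$ entries of each table. Each choice may depend on all answers from earlier rounds and on previous answers from the same table.

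We now choose the system. Let $j_0=\lceil\log_2v\rceil$. For integers $j\ge-j_0$, write $j^+=\max(j,0)$ and set

$$\mu_j=\frac{(L+j^+)(L+j^++1)}L,\qquad \alpha_j=\frac{2^{j-j^+}}{2D\mu_j},\qquad X_j=\frac{b\,2^{j_0+j}}{\alpha_j}=2bD\mu_j2^{j_0+j^+}. \tag{6}$$

Since $\sum_{j\ge0}1/\mu_j=1$, we have

$$D\sum_{j\ge-j_0}\alpha_j\le\tfrac12(1+1/\mu_0)\le1. \tag{7}$$

Let $\ell_j$ be the least integer such that

$$q^{-\ell_j}\ge(1+\gamma X_j)^2\qquad\text{and}\qquad \ell_j\ge3gD\,2^{j^+/2}. \tag{8}$$

Note that $\ell_j=\ell_0$ for $j\le0$.

The set $K_t$ contains one chain $\kappa=(t,j,c)$ for each $j\ge-j_0$ with $2\ell_j<t$ and each $c\in\{1,\dots,D\}$. Its length is the largest multiple of $\ell_j$ not exceeding $t-1-\ell_j$, so that

$$1\le t-2\ell_j\le|\kappa|\le t-1-\ell_j. \tag{9}$$

The only other chain is $\lambda_*$. To apply Lemma A1 we need two estimates.

First, let $N_s$ be the number of chains of length $s$. Then $N_T=1$. An index $j$ contributes at most $D\ell_j$ chains of length $s$, and only if $\ell_j$ divides $s$. By (4), there are $j_0+1\le3g$ indices $j\le0$. Hence, for $s<T$,

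$$N_s\le\sum_{j\ge0:\ \ell_j\mid s}3gD\ell_j.$$

Using $\ln(1+\sum a_j)\le\sum\sqrt{a_j}$ and (8), we obtain

$$\sum_{s=1}^T\ln(1+N_s)\le\ln2+(T-1)\sum_{j\ge0}\sqrt{\frac{3gD}{\ell_j}}\le\ln2+(T-1)\sum_{j\ge0}2^{-j/4}\le7T. \tag{10}$$

Second, for $0\le s<t$, let $\nu(s,t)$ count the chains in $K_t$ that are longer than $s$. Let $j\ge0$ be least with $t-s\le2\ell_j$. If $j\ge1$, all chains $(t,j',c)$ with $j'<j$ exist and are longer than $s$, by (9). Thus $\nu(s,t)\ge D(j_0+j)$. Since $2^{Dj_0}\ge p$, we have $\min\{1,p2^{-\nu(s,t)}\}\le2^{-Dj}$, and this is trivially true for $j=0$ as well. Therefore

$$\sum_{t=s+1}^T\min\{1,p2^{-\nu(s,t)}\}\le V:=\sum_{j\ge0}2\ell_j2^{-Dj}. \tag{11}$$

We claim that

$$V\le CgL^2. \tag{12}$$

For $j\ge0$ put $Y_j=X_j/v$, so that $1\le Y_j\le4bD\mu_j2^j$. From $\ln(1+\gamma X_j)\le Y_j\ln\Gamma$ we get $\ell_j\le Cg\mu_j2^j$. This proves (12) when $D\ge2$.

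When $D=1$, the same estimate bounds the terms with $j<L$ by $CgL^2$ in total, since $\mu_j\le4L$ there. For $j\ge L$ use instead

$$\ln(1+\gamma X_j)\le\ln\Gamma+\ln Y_j,\qquad \ln Y_j\le Cj,\qquad \ln(1+\gamma)\ge\gamma/2\ge2^{-L}.$$

These give $\ell_j\le C(g2^{j/2}+j2^L)$. The remaining terms therefore sum to at most $C(g+L)$, which proves (12).

Fix a time $k\ge1$ and put

$$R=\lfloor k/p\rfloor,\qquad T=\lfloor10^4RV\rfloor+1. \tag{13}$$

Then $R\le T$. By (10), (11), and Lemma A1, a reader with $R$ rounds guesses $\zeta_{\lambda_*}$ with probability at most

$$\tfrac12+\tfrac12\bigl(2e^7\cdot10^{-4}\bigr)^T\le\tfrac58. \tag{14}$$

### Step 2. Encoding the tables in an equation

We first construct an equation $x=ZF(x)$ with $\|Z\|\le q$. Each $F_i$ has the form $(f_i,0,\dots,0)$. We call $x_i$ the *input* of the cell and the number $f_i(x_i)$ its *output*. The matrix $Z$ is specified by writing each input as a linear combination of outputs.

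The tables are stored in functions on $\mathbb R^b$. Let $\bar u$ be the mean of the coordinates of $u$, and define the seminorm

$$[u]=\frac{\max_cu_c-\min_cu_c}{b}.$$

Since $\bar u\le\max_cu_c-[u]$, and likewise for $-u$,

$$|\bar u|+[u]\le\|u\|. \tag{15}$$

Let $e_1,\dots,e_b$ be the unit vectors and put $h_t=(1-q^2)q^{t-1}$. Assign to each address $\omega\in\{\pm1\}^{K_t}$ the point

$$P_t(\omega)=bh_t\sum_{\kappa=(t,j,c)\in K_t}2^{j_0+j}\omega_\kappa(e_c-e_b).$$

If $\omega\ne\omega'$, some coordinate of $P_t(\omega)-P_t(\omega')$ is a nonzero integer multiple of $2bh_t$, by uniqueness of binary expansions. The coordinates sum to zero, so $[P_t(\omega)-P_t(\omega')]\ge2h_t$. Consequently at most one term is nonzero in the sum

$$\psi_{\lambda,t}(u)=\sum_\omega\phi_{\lambda,t}(\omega)\max\{0,\ h_t-[u-P_t(\omega)]\}. \tag{16}$$

Moreover, $|\psi_{\lambda,t}(u)-\psi_{\lambda,t}(u')|\le[u-u']$. This is immediate if only one term is involved. If different addresses $\omega,\omega'$ are active at $u,u'$, the difference is at most

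$$2h_t-[u-P_t(\omega)]-[u'-P_t(\omega')]\le[u-u'].$$

By (15), the function $\bar u+\psi_{\lambda,t}(u)$ is nonexpansive in the maximum norm.

The equation has a *source* cell of size one, with input $0$ and constant output $1$. We denote this output by $w_{\lambda,0}$, for every $\lambda$. For each table $(\lambda,t)$ it has the cells listed below, where

$$y=y_{\lambda,t},\qquad w_\kappa=w_{\kappa,|\kappa|},\qquad \delta_\kappa=h_tX_j/q\quad\text{for }\kappa=(t,j,c).$$

| Cell | Size | Function $f(u)$ | Input | Output |
|---|---|---|---|---|
| Table | $b$ | $\bar u+\psi_{\lambda,t}(u)$ | see (17) | $y$ |
| Copy | 1 | $u$ | $qy$ | $y^0$ |
| Clip (two for each $\kappa\in K_t$) | 2 | $\operatorname{median}(u_1-\delta_\kappa,\,u_2,\,u_1+\delta_\kappa)$ | $(qy,\pm qw_\kappa)$ | $y_\kappa^\pm$ |
| Product | 2 | $\frac12(\lvert u_1+u_2\rvert-\lvert u_1-u_2\rvert)$ | $(qw_{\lambda,t-1},qy)$ | $w_{\lambda,t}$ |

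The input of the table cell is

$$u=qy^0\mathbf 1+q\sum_{\kappa=(t,j,c)\in K_t}\alpha_j\bigl((y_\kappa^+-y^0)e_c+(y_\kappa^--y^0)e_b\bigr), \tag{17}$$

where $\mathbf 1=(1,\dots,1)$. Finally, there is a *sink* cell of size one, with input $qw_{\lambda_*}$ and output $0$.

All these functions are piecewise linear and nonexpansive. For the product cell this follows from the identity $\frac12(|a+a'|+|a-a'|)=\max(|a|,|a'|)$. By (7), each coordinate of (17) is $q$ times a convex combination of outputs, so $\|Z\|\le q$. Only the functions in the table cells depend on the random entries.

We claim that at the fixed point the outputs are

$$y=q^{t-1}\xi_{\lambda,t},\qquad y^0=qy,\qquad y_\kappa^\pm=qy\pm\delta_\kappa\zeta_\kappa,\qquad w_{\lambda,t}=q^t\xi_{\lambda,1}\cdots\xi_{\lambda,t}. \tag{18}$$

Since the fixed point is unique, it suffices to substitute these values in each cell. The copy cell is immediate. Both inputs of the product cell have modulus $q^t$, so it returns $q^t$ times the product of their signs, as required.

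In a clip cell, $|u_1|=q^t$ and $u_2=\pm q^{|\kappa|+1}\zeta_\kappa$. By (8), (9), and $X_j\ge1$,

$$|u_2|-|u_1|\ge q^t\bigl((1+\gamma X_j)^2-1\bigr)\ge q^tX_j(q^{-2}-1)=\delta_\kappa. \tag{19}$$

The median is therefore $u_1\pm\delta_\kappa\zeta_\kappa$, as required.

For the table cell, note that $q\alpha_j\delta_\kappa=bh_t2^{j_0+j}$. Thus (17) becomes $u=q^2y\mathbf 1+P_t(\zeta|_{K_t})$, and the output is

$$q^2y+h_t\xi_{\lambda,t}=q^{t-1}\xi_{\lambda,t}.$$

This proves (18). By (18) and (19), all outputs have modulus at most one. Hence the fixed point $x^0$ satisfies $\|x^0\|\le q$. Its sink coordinate is $q^{T+1}\zeta_{\lambda_*}$.

The matrix $Z$ may be singular, so we replace it by $Z_\eta=(1-\eta)Z+\eta qI$ with $0<\eta<1$. This matrix has norm at most $q$ and is nonsingular for all but finitely many $\eta$. The fixed point $x^*$ of $Z_\eta F$ satisfies

$$\|x^*-x^0\|\le\frac{2\eta\|F(x^0)\|}{1-q}. \tag{20}$$

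Choose one such $\eta$ for which the right side is at most $\min\{1-q,\frac12q^{T+1}\}$ for every choice of tables, and put $A=Z_\eta^{-1}$. Assumptions 1–3 now hold, and $A$ does not depend on the table entries. The sink coordinate of $x^*$ has sign $\zeta_{\lambda_*}$ and modulus at least $\frac12q^{T+1}$.

To bound the dimension, note that $|K_t|\le C\ln(2pT)$ by (8). There are at most $CT^2\ln(2pT)$ tables, each with $2|K_t|+3$ cells. If $k\ge p$, then (4), (12), and (13) give $T\le CL^2k$. If $k<p$, then $T=1$ and $K_1$ is empty. In both cases $n\le CL^4k^2\ln^2(2Lk)$.

### Step 3. From methods to readers

Given a method, group the times $(r-1)p,\dots,rp-1$ into round $r$. By Assumption 4, a point chosen in round $r$ depends only on earlier rounds and on evaluations of the same cell. By (16), evaluating a table cell requires at most one table entry. Evaluating any other cell requires none. The method can therefore be simulated by a reader.

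The estimate of the sink processor at time $k$ uses evaluations of table cells only at times $\le k-p\le Rp-1$, that is, in the first $R$ rounds. If $\|\hat x(k)-x^*\|<\frac12q^{T+1}$, this estimate has sign $\zeta_{\lambda_*}$. By (14), that happens with probability at most $\frac58$ over the tables and the seed. The same bound then holds, over the seed alone, for some fixed choice of tables. Finally, (12) and (13) give

$$\tfrac12q^{T+1}\ge\tfrac18q^{10^4RV}\ge\tfrac18\Gamma^{-CL^2k/p}.$$

The three steps establish our main result.

**Theorem 2.1.** *Let $b\ge2$, $\frac12\le q<1$, $d\ge0$, and $k\ge1$. There are a matrix $A$ of order $n\le CL^4k^2\ln^2(2Lk)$, a partition into cells, and a finite family of piecewise linear maps $F$ satisfying Assumptions 1–3, with the following property. For every method satisfying Assumption 4, there is a member of the family on which*

$$\|\hat x(k)-x^*\|\ge\tfrac18\,\Gamma^{-CL^2k/(d+1)} \tag{21}$$

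*with probability at least $\frac38$. In particular, for $b\ge3$ and $d=0$ the right side is $\frac18q^{Ck}$.*

**Comment 3.** The exponent $1/(b-1)$ has an informal explanation. A signal from $\ell$ levels earlier can shift the input of a table cell by roughly $\ell$ addresses in each of $b-1$ directions. A method looking $\ell$ levels ahead thus faces about $\ell^{b-1}$ candidates, and $d+1$ guesses gain about $(d+1)^{1/(b-1)}$ levels. The series $\sum\ell^{-(b-1)}$ converges precisely when $b\ge3$.

The next theorem shows that the dependence on $d$ in (21) is attained.

**Theorem 2.2.** *Under Assumptions 1–3 there is a deterministic method satisfying Assumption 4 such that, for all $k$,*

$$\|\hat x(k)-x^*\|\le
\begin{cases}
\Gamma^{-\lfloor k/(b\,16^b(d+1))\rfloor},& b\ge2,\\[2pt]
(d+2)^{-\lfloor k/(3(d+1))\rfloor},& b=1.
\end{cases} \tag{22}$$

*Proof.* The method works in stages and is a central algorithm in the sense of Traub, Wasilkowski, and Woźniakowski (1988). Call a map *consistent* if it satisfies Assumptions 1 and 3 for the given $A$ and agrees with all evaluations from completed stages. At the start of a stage, all processors know a cube, with center $z$ and radius $r$, that contains the solutions for all consistent maps. Initially $z=0$ and $r=1$. The current center serves as the estimate.

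Take $Q$ and $\theta$ from Lemma B1. Processor $i$ evaluates $F_i$ at $z_i+ra$ for all $a\in Q$, using only the first $n_i$ coordinates of $a$. After $|Q|+d$ steps, every processor knows all these values.

Let $F,F'$ be consistent after this stage, with solutions $x,x'$, and put $\Delta=\|x-x'\|/r$. Since $F_i$ and $F_i'$ agree at the points just used,

$$\|F_i(x_i)-F_i'(x_i')\|\le\min_{a\in Q}\bigl(\|x_i-z_i-ra\|+\|z_i+ra-x_i'\|\bigr).$$

Apply Lemma B1, padding with zeros if $n_i<b$. Together with Assumption 2, it gives

$$\Delta\le q\bigl(\max\{\Delta,2\theta\}+2\gamma\theta\bigr).$$

As $q\gamma=1-q$, this forces $\Delta\le2\theta$. The remaining solutions thus lie in a cube of radius $\theta r$, centered at the midpoints of their coordinate ranges.

If $b\ge2$, two stages take at most $b\,16^bp$ steps and divide the radius by at least $\Gamma$. If $b=1$, one stage takes $2d+3\le3p$ steps and divides it by $d+2$. ∎

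Let $\varepsilon_k$ be the smallest error, in the sense of an infimum, that a method can guarantee at time $k$ with probability at least $\frac23$ on every equation satisfying Assumptions 1–3, of any dimension.

**Corollary 2.3.** *For $b\ge2$, $\frac12\le q<1$, and $d\ge0$,*

$$\frac{\ln\Gamma}{C(d+1)}\le\liminf_{k\to\infty}\frac{\ln(1/\varepsilon_k)}k\le\limsup_{k\to\infty}\frac{\ln(1/\varepsilon_k)}k\le\frac{CL^2\ln\Gamma}{d+1}.$$

*If $b\ge3$, $d+1\le(1-q)^{-(b-1)}$, and $0<\varepsilon\le\frac1{16}$, then the least $k$ with $\varepsilon_k\le\varepsilon$ equals*

$$\frac{(d+1)^{(b-2)/(b-1)}}{1-q}\,\ln\frac1\varepsilon$$

*up to factors depending only on $b$.*

*Proof.* Combine (21) and (22). In the second statement $\gamma v\le2$, so $\ln\Gamma$ is of order $(1-q)v$ and is at most $\ln(1/\varepsilon)$. Also $\ln(1/(8\varepsilon))\ge\frac14\ln(1/\varepsilon)$. ∎

## 3. EXAMPLE: A HARD EQUATION WITH A DIAGONAL NONLINEARITY

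For $b=1$ the bound (22) does not involve $q$, which might suggest that diagonal nonlinearities are always easy. However, the condition of Bhaya, Kaszkurewicz, and Mota allows other norms, and a simple change of norm restores the difficulty. For cells of size at most two, put

$$\|x\|_*=\max_i\|x_i\|_1.$$

Take the construction of Section 2 with $b=2$. In each cell of size two, introduce the coordinates

$$\sigma=\tfrac12(u_1+u_2),\qquad \tau=\tfrac12(u_1-u_2).$$

Since $|\sigma|+|\tau|=\|u\|$, the resulting change of variables $W$ is an isometry from $\|\cdot\|$ to $\|\cdot\|_*$. The table, clip, and product functions become, respectively,

$$\sigma+\psi_{\lambda,t}(\tau,-\tau),\qquad \sigma+\bigl(\tau-\operatorname{median}(-\delta_\kappa,2\tau,\delta_\kappa)\bigr),\qquad |\sigma|-|\tau|.$$

Each is the sum of a nonexpansive function of $\sigma$ and a nonexpansive function of $\tau$. Let $\Phi$ be the diagonal map that returns these two terms separately and agrees with $F$ on cells of size one. Let $E$ act by $(a,a')\mapsto(a+a',0)$ on cells of size two and as the identity on the others.

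Then $F(x)=E\Phi(Wx)$ and $\|Ey\|\le\|y\|_*$. Hence $x'=Wx^0$ solves

$$x'=(WZE)\,\Phi(x'),\qquad \|WZE\|_*\le q.$$

We make $WZE$ nonsingular as in (20), now using the norm $\|\cdot\|_*$. The sink coordinate is unaffected by $W$, and evaluating $\Phi$ on a table cell still requires at most one entry. Step 3 therefore applies unchanged and gives the following result.

**Theorem 3.1.** *Let $b=2$, and use the norm $\|\cdot\|_*$ in Assumptions 1–3 and in (21). Then Theorem 2.1 holds with a family of diagonal maps whose scalar components are nonexpansive.*

In particular, even for diagonal $F$ and $d=0$, no method improves the rate $\ln(1/q)$ on this class by more than a factor $O(\ln^2\frac1{1-q})$, uniformly in the dimension.

## 4. CONCLUDING REMARKS

For fixed $b\ge3$, Corollary 2.3 determines the optimal rate up to constant factors for all $q\in[\frac12,1)$ and all delays. For $b=2$ a factor $L^2$ separates our bounds, and we do not know whether it can be removed.

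The results count evaluations and delays only. This strengthens the lower bound, but it means that the method of Theorem 2.2 need not be efficient in arithmetic operations. The lower bound requires the dimension to grow, polynomially, with the time horizon. It does not apply to a nonlinearity given by a known formula, such as the constant-power load-flow term.

Finally, the hard equations satisfy $\rho(H)\le q$ for the splitting $M=A$. We have not shown that they do so for a splitting whose diagonal blocks are single cells. The optimal rate under that stronger hypothesis is not determined here.

## APPENDIX A. A LOWER BOUND FOR READING RANDOM TABLES

We use the notation of Step 1.

**Lemma A1.** *Suppose that a chain system satisfies*

$$\sum_{t=s+1}^T\min\{1,p2^{-\nu(s,t)}\}\le V\qquad(0\le s<T).$$

*Then a reader with $R$ rounds, deterministic or randomized, guesses $\zeta_{\lambda_*}$ with probability at most $\frac12+\frac12\Pi$, where*

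$$\Pi=2^R\Bigl(\frac{RV}T\Bigr)^T\prod_{s=1}^T(1+N_s).$$

*Proof.* Fix the reader's seed. We may assume that no entry is read twice and that, within a round, the tables are treated one after another.

*An equivalent experiment.* For a vector $z$ of signs indexed by the chains, call $\phi_{\lambda,t}(z|_{K_t})$, $t\le|\lambda|$, the *$z$-entries* of $\lambda$. By (5), $\zeta=z$ if and only if the $z$-entries of each chain $\lambda$ have product $z_\lambda$. These conditions concern disjoint nonempty sets of entries. Hence $\zeta$ is uniform, and given $\zeta=z$ the entries are uniform subject to these conditions.

The joint law of $\zeta$ and the answers can therefore be generated as follows. Draw $z$ uniformly, together with an independent coin for every entry. Answer each read with its coin, with one exception. The read of the last unread $z$-entry of a chain, which *completes* the chain, is answered with the sign that makes the product correct.

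The chain $\lambda_*$ belongs to no $K_t$, so $z_{\lambda_*}$ is not used until $\lambda_*$ is completed. Conditionally on its not being completed, the guess is right with probability $\frac12$. It remains to show that $\lambda_*$ is completed with probability at most $\Pi$.

*Histories.* A *history* is a sequence $0=s_0\le s_1\le\dots\le s_R=T$, together with a chain $\lambda_r$ of length $s_r$ for each $r$ with $s_r>s_{r-1}$. It *occurs* if each $s_r$ is the greatest length of a chain complete after round $r$ (zero if there is none) and each $\lambda_r$ is complete after round $r$.

If $\lambda_*$ is completed, some history occurs. A history is determined by the set of rounds in which $s_r$ increases and by a choice of at most one chain of each length. Thus there are at most $2^R\prod_s(1+N_s)$ histories. We fix one and show that it occurs with probability at most $(RV/T)^T$.

Modify the experiment so that, in round $r$, the exception applies only to chains of length at most $s_r$. If the history occurs in the original experiment, the two experiments produce the same reads and answers, by induction on the reads.

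In the modified experiment, the first $r-1$ rounds are determined by the coins and by the signs $z_\kappa$ with $|\kappa|\le s_{r-1}$. Indeed, these signs determine both the addresses of the $z$-entries and the required product for every chain to which the exception has applied.

For a given table and round $r$ of the modified experiment, list the addresses that the reader would request if all answers from that table in that round were coins. Pad the list with a fixed address to length $p$. This list is determined by the same data as the first $r-1$ rounds. If the $z$-entry of the table is read in round $r$, its address is on the list, because all preceding answers from that table are coins.

*Counting successful guesses.* For each level $t$, define $r(t)$ by $s_{r(t)-1}<t\le s_{r(t)}$. If the history occurs, then for each $t$ there are $r_t\le r(t)$ and $i_t\le p$ such that

$$z|_{K_t}\ \text{ is item } i_t \text{ on the list of table } (\lambda_{r(t)},t) \text{ for round } r_t. \tag{23}$$

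Put

$$\pi_t=\sum_{r\le r(t)}p\,2^{-\nu(s_{r-1},t)},\qquad S=\{t:\pi_t<1\},$$

and fix $(r_t,i_t)$ for every $t\in S$. For each $t\in S$ and each $\kappa\in K_t$ with $|\kappa|>s_{r_t-1}$, condition (23) requires $z_\kappa$ to equal a function of the coins and of the signs of strictly shorter chains. These chains $\kappa$ are all distinct, because the sets $K_t$ are disjoint.

Expose the coins first, and then the signs in order of increasing length. Each requirement is met with conditional probability $\frac12$, so all are met with probability $\prod_{t\in S}2^{-\nu(s_{r_t-1},t)}$. Summing over the choices of $(r_t,i_t)$, the history occurs with probability at most

$$\prod_{t\in S}\pi_t=\prod_{t=1}^T\min\{1,\pi_t\}.$$

Finally, $r\le r(t)$ is equivalent to $s_{r-1}<t$. Hence

$$\sum_{t=1}^T\min\{1,\pi_t\}\le\sum_{r=1}^R\ \sum_{t>s_{r-1}}\min\{1,p2^{-\nu(s_{r-1},t)}\}\le RV.$$

The arithmetic–geometric mean inequality bounds the product by $(RV/T)^T$. ∎

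## APPENDIX B. THE CHOICE OF EVALUATION POINTS

**Lemma B1.** *Let $0<\gamma\le1$ and $p=d+1$. There are a finite set $Q\subset\mathbb R^b$ and a number $\theta>0$ such that, for all $u,u'\in[-1,1]^b$,*

$$\min_{a\in Q}\bigl(\|u-a\|+\|a-u'\|\bigr)\le\max\{\|u-u'\|,2\theta\}+2\gamma\theta. \tag{24}$$

*If $b\ge2$, one can take $\theta\le\Gamma^{-1/2}$ and $|Q|\le2b\,16^{b-1}p$. If $b=1$, one can take $\theta=1/(d+2)$ and $|Q|=d+3$.*

*Proof.* Write $\Sigma(a)=\|u-a\|+\|a-u'\|$. It suffices to find a set $S$ that, for all $u,u'$, contains a point with $\Sigma(a)\le\max\{\|u-u'\|,2\theta\}$. Then (24) holds for any $Q$ that comes within $\gamma\theta$ of every point of $S$.

We use one observation twice. If $u,u'$ lie in a cube of side $s$, some boundary point of that cube has $\Sigma(a)\le s$. Indeed, the values of $\Sigma$ at the ends of a chord through $u$ and $u'$ average to the length of the chord.

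*Case 1: $b\ge2$ and $\gamma v\le1$.* Let $\theta=1/\Gamma\ge\frac12$, and let $S$ be the boundary of $B=[-(1-\theta),1-\theta]^b$. Put $\rho=\max\{\frac12\|u-u'\|,\theta\}$. In each coordinate $c$, the three intervals

$$[u_c-\rho,u_c+\rho],\qquad [u_c'-\rho,u_c'+\rho],\qquad [-(1-\theta),1-\theta]$$

meet pairwise and so have a common point. This gives $a\in B$ with $\Sigma(a)\le2\rho$.

If $u$ or $u'$ lies outside $B$, move $a$ in a straight line toward that point until it reaches $S$. By the triangle inequality, $\Sigma$ does not increase. If both lie in $B$, the observation gives a point of $S$ with $\Sigma\le2(1-\theta)\le2\theta$.

Since $1-\theta=\gamma v\theta$, each facet of $B$ requires at most $\lceil v\rceil^{b-1}$ points. Thus $|Q|\le b\,2^bp$.

*Case 2: $b\ge2$ and $\gamma v>1$.* Let $J=\lceil\sqrt\Gamma\,\rceil$ and $\theta=1/J$. Divide $[-1,1]^b$ into $J^b$ cubes of side $2\theta$, and let $S$ be the union of their boundaries. If the segment from $u$ to $u'$ meets $S$, then $\Sigma=\|u-u'\|$ at a point of intersection. Otherwise $u,u'$ lie in one small cube, and the observation applies.

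The set $S$ consists of $b(J+1)$ sections of $[-1,1]^b$, each requiring at most $\lceil J/\gamma\rceil^{b-1}$ points. Since $J^2\le4\Gamma\le8\gamma v$,

$$|Q|\le2b\,(2J^2/\gamma)^{b-1}\le2b\,16^{b-1}p.$$

*Case 3: $b=1$.* Use the subdivision of Case 2 with $J=d+2$, and take $Q=S$. ∎
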